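# Learning Perturbed Hierarchical Latent Class Models with Unbounded Cardinalities in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical latent class (HLC) models are tree-structured Bayesian networks in which only the leaves are observed. A latent variable in a regular HLC model can have far more states than any observed variable. We show that regular HLC models can be learned in quasi-polynomial time after an inverse-polynomial random perturbation of their parameters. The tree and the cardinalities are unknown, and neither the degrees nor the cardinalities need be bounded.

For every regular model we obtain an accurate estimate of the observed distribution, although the estimate is not itself an HLC model. For every latent variable with enough neighbors (logarithmically many in its cardinality suffice), we also recover its position, its number of classes, and the class membership probabilities. With $n$ observed variables and at most $k$ states per variable, the positions and numbers of classes are found from $(nk)^{O(\log k\log n)}$ records, with inverse-polynomial failure probability. We prove that this exponent is optimal up to a constant factor.

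**Keywords:** Model-based clustering, latent tree models, local dependence, smoothed analysis, latent structure discovery

## 1. Introduction

Latent class analysis clusters categorical data under the assumption that the attributes are independent within each class. Zhang (2004) introduced *hierarchical latent class (HLC) models* for data that violate this assumption. An HLC model has a tree of latent variables, and each of them defines a clustering. Zhang showed that it suffices to consider *regular* models, in which the cardinality of a latent variable is limited by those of its neighbors. He searched these models by hill-climbing. He also asked which models can be reconstructed from data, and he named computational complexity as the first open issue.

Regularity allows cardinalities to grow multiplicatively as one moves inward from the leaves. A model with binary attributes can therefore contain latent variables with very many states, none of which can be resolved by one attribute. The usual guarantees for learning latent trees exclude this situation.

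### 1.1 Our Work

We treat the whole class of regular HLC models. Some assumption about the parameters is needed, because learning HLC models is in the worst case as hard as learning parities with noise (Mossel and Roch, 2006). We use smoothed analysis (Spielman and Teng, 2004). An adversary chooses a regular model and its parameters. Each row of each probability table is then mixed, with weight $\sigma$, with a uniformly random row.

Suppose that there are $n$ manifest variables and that every variable has between $2$ and $k$ states. Let $\varepsilon$ be the accuracy and $\eta$ the failure probability, and put $\Lambda=n k/(\sigma\varepsilon\eta)$. Call a latent variable $Z$ *rich* if it has at least $4\lceil\log_q|Z|\rceil-1$ neighbors, where $q$ is the smallest cardinality in the model. When all cardinalities are equal, this means three neighbors. We prove the following for perturbed regular models.

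1. **Distribution.** The distribution of the manifest variables can be learned in total variation in time $\Lambda^{O(\log^4k\,\log^2n)}$ (Theorem 3). Richness is not needed.
2. **Structure.** From $\Lambda^{O(\log k\log n)}$ records, and in quasi-polynomial time, one can build a tree in which every edge represents a true conditional independence. Every rich variable appears in it at its exact position and with its exact cardinality (Theorem 2). If all latent variables are rich, the unrooted structure and all cardinalities are recovered.
3. **Clusters.** The class membership probabilities of every rich variable can be estimated within the time bound of item 1 (Theorem 4). The rest of the model need not be identifiable.
4. **Optimality.** The exponent $\log k\log n$ in item 2 cannot be improved, even when all latent variables are rich and the tree is given (Theorem 5).

To our knowledge, item 1 is the first quasi-polynomial learning guarantee that covers all regular structures and cardinalities. The perturbation can be small enough to change the distribution by only $n^{-10}$.

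Two observations drive the proofs. First, Zhang's regularity inequality allows a latent variable to be resolved by $O(\log k)$ attributes, even when any one of its branches is ignored. Second, two such groups of attributes can stand in for a latent variable in a test for local dependence. The results of the test form a directed graph, and the branches of the true tree can be assembled from strong components of these graphs.

### 1.2 Related Literature

Cryan *et al.* (2001) learn two-state tree models in polynomial time. Mossel and Roch (2006) allow more states, but they require a common state space and well-conditioned transition matrices. They point out that unequal state spaces fall outside their result. The structure learning guarantees of Choi *et al.* (2011) and Anandkumar *et al.* (2011) require that a single observed variable can resolve a latent one. Cohen (2026) learns the tree of a quantum tensor network under an assumed gap at every incorrect merge. These algorithms are much faster than ours on the models that they cover.

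Allman *et al.* (2009) group logarithmically many attributes to prove generic identifiability of latent class and hidden Markov models. Huang *et al.* (2016) use windows of logarithmic length to realize generic hidden Markov models. Smoothed guarantees with more hidden than observed states are known for multi-view models (Bhaskara *et al.*, 2014) and hidden Markov models (Bhaskara *et al.*, 2019). This is the closest earlier work. In all of it the structure is known, and it is a star or a chain.

We borrow several tools. The singular value argument in Lemma 4 follows Bhaskara *et al.* (2014) and Anderson *et al.* (2014). The use of short paths to leaves comes from Erdős *et al.* (1999). Identity (2) underlies spectral learning (Hsu *et al.*, 2012; Parikh *et al.*, 2011). Section 5 uses the minimum distance method of Yatracos (1985) and the eigenvalue method of Chang (1996).

### 1.3 Organization of Paper

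Section 2 fixes the setting. Section 3 introduces a deterministic condition and shows that perturbed regular models satisfy it. Section 4 deals with structure, and Section 5 with the distribution and the clusters. Section 6 proves the lower bound, and Section 7 lists open issues.

## 2. Regular HLC Models and Perturbations

An HLC model is a Bayesian network on a rooted tree. The leaves are the *manifest variables*, numbered $1,\dots,n$. The other nodes are *latent* and have at least two neighbors each. We write $|v|$ for the cardinality of $v$ and assume $2\le|v|\le k$. Logarithms are to base 2 unless indicated, and $\ell=\max\{2,\lceil\log k\rceil\}$.

We use three properties of regular models (Zhang, 2004, Section 3.3).

- **(R1)** For every latent $Z$ and every neighbor $u$ of $Z$, the product of the cardinalities of the other neighbors is at least $|Z|$.
- **(R2)** No two latent nodes of degree two are adjacent.
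- **(R3)** There are fewer than $4n$ nodes.

Deleting a latent node $Z$ leaves one subtree for each neighbor. The sets of manifest variables in these subtrees are the *branches at $Z$*. We order them by their least elements. A *split at $Z$* is a partition $(A,B)$ of the manifest variables into two nonempty unions of branches at $Z$.

Suppose that we move away from a node through a given neighbor. By (R2), the number of onward paths at least doubles every two steps until a leaf is met. Hence every branch at $Z$ has a member within distance $2\log n+2$ of $Z$. We fix a nearest member and call it the *marker* of the branch.

Two manifest variables are *close* if their distance is at most $4\log n+5$. Any two members of a branch are joined by a chain of close pairs inside the branch. To see this, walk along the path between them, and replace each node by a nearest leaf in the direction away from $Z$.

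Put $t(Z)=\lceil\log_q|Z|\rceil\le\ell$. Then $Z$ is rich if it has at least $4t(Z)-1$ neighbors. We call $Z$ a *hub* if it has more than $2\ell$ neighbors.

Let $0<\sigma\le1$. The *$\sigma$-perturbation* of a model replaces the root distribution, and every row $p$ of every conditional probability table, by $(1-\sigma)p+\sigma U$. The vectors $U$ are independent and uniform on their simplices. The case $\sigma=1$ is a randomly instantiated model.

The learner is given $k$, $\sigma$, numbers $\varepsilon,\eta\in(0,1/2]$, the manifest state spaces, and independent records from the perturbed distribution $P$. For disjoint sets $A,B$ of variables, $P(A,B)$ is their joint table, viewed as a matrix. We write $M^+$ for the pseudoinverse of $M$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Transparent HLC Models

In this section we state the properties that our algorithms need and show that perturbation supplies them.

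### 3.1 Windows and Bridges

Fix a large absolute constant $C$ and put
$$\gamma=\Lambda^{-C\ell\log n}.\tag{1}$$
A *window* is a nonempty set of at most $2\ell$ manifest variables. A *window pair* consists of two disjoint windows. A window pair $(W,W')$ is a *bridge* for a split $(A,B)$ if

- $W\subseteq A$ and $W'\subseteq B$;
- $P(W,W')$ has the same rank as $P(A,B)$; and
- every nonzero singular value of $P(W,W')$ is at least $\gamma$.

A bridge satisfies
$$P(A,B)=P(A,W')\,P(W,W')^+\,P(W,B).\tag{2}$$
Indeed, let $P(A,B)=UV$ be a rank factorization, and let $S$ and $S'$ marginalize its rows and columns onto the windows. Since the ranks agree, $SU$ is injective and $VS'$ is surjective. Thus $(SUVS')^+=(VS')^+(SU)^+$, which gives (2).

For $0<\lambda\le1$, let $J_\lambda(M)=M^\top(MM^\top+\lambda I)^{-1}$. For matrices of norm at most one, the map $J_\lambda$ is $3\lambda^{-2}$-Lipschitz. If the nonzero singular values of $M$ are at least $\gamma$, then $\|J_\lambda(M)-M^+\|\le\lambda/\gamma^3$.

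Given a window pair and two further manifest variables $a,b$, define the *residual*
$$R(a,b)=P(a,b)-P(a,W')\,J_{\gamma^6}\big(P(W,W')\big)\,P(W,b).\tag{3}$$

A split at $Z$ is *standard* if its first side is a single branch, or if $Z$ is a hub and its first side consists of the first $i$ branches for some $i$. There are $O(n)$ standard splits.

An instantiated model is *transparent* if the following conditions hold.

- **(T1)** Every standard split has a bridge whose variables span a subtree with $O(\ell\log n)$ edges.
- **(T2)** For every latent $Z$, let $W$ and $W'$ be any two disjoint sets of $t(Z)$ markers, taken from the first $4\ell$ branches at $Z$. Then $P(W,W')$ has $|Z|$ singular values that are at least $\gamma$.
- **(T3)** For every branch $D$, every window pair disjoint from $D$, and every close pair $a\ne b$ in $D$, some entry of $R(a,b)$ has absolute value at least $\gamma$.
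- **(T4)** For every latent $Z$ and every marker $y$ at $Z$, the numbers $P(y=1\mid Z=s)$ differ from each other and from zero by at least $\gamma$.

The table of any split at $Z$ has rank at most $|Z|$. So a pair as in (T2) is a bridge for every split at $Z$ that separates its two windows.

**Theorem 1** *The $\sigma$-perturbation of any regular HLC model is transparent with probability at least $1-\eta/2$.*

The proof requires several lemmas.

### 3.2 Noise That Preserves Marginals

Let $\pi_v$ be the marginal distribution of node $v$, and suppose that it is positive. Let $H_v$ be the space of mean-zero functions in $L^2(\pi_v)$. Choose an orthonormal basis of $H_v$ by a fixed Gram–Schmidt rule, and let $e_v(s)$ be the vector of its values at state $s$. The joint distribution of all nodes is
$$\prod_v\pi_v(x_v)\prod_{\text{edges }uv}\big(1+e_u(x_u)^\top C_{uv}\,e_v(x_v)\big).\tag{4}$$
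Here $C_{uv}$ is the matrix of the conditional expectation from $H_v$ to $H_u$, and $C_{vu}=C_{uv}^\top$. This form does not refer to the root.

Formula (4) defines a signed measure for arbitrary real matrices $C_{uv}$. Its marginal on a subtree is the same formula restricted to that subtree. In particular, a table of manifest variables depends only on the matrices in the subtree that those variables span.

Let $G=(G_{uv})$ have independent standard Gaussian entries, with one matrix for each edge. Given parameters $\theta$, let $\theta^G$ be obtained by adding $\rho G_{uv}$ to each $C_{uv}$.

**Lemma 1** *There are $\zeta,\rho\in[\Lambda^{-O(1)},1]$ with the following properties. If $\theta$ is a $\sigma$-perturbation, then all its marginal probabilities are at least $\zeta$ with probability at least $1-\eta/10$. Moreover, the laws of $\theta$ and $\theta^G$ are within $\eta/10$ in total variation.*

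**Proof:** The vector $\theta$ is uniform on a product $\Theta$ of shrunken simplices. A coordinate of a uniform row $U$ is below $x$ with probability at most $kx$. So, for a suitable $\zeta=\Lambda^{-O(1)}$, all coordinates of all vectors $\sigma U$ are at least $\zeta$ with probability at least $1-\eta/20$. All marginal probabilities are then at least $\zeta$.

Fix $G$. The map $\theta\mapsto\theta^G$ is a bijection of the set of real parameter arrays with unit row sums and positive marginals. It also preserves volume. To see this, change one edge $u\to v$ at a time. With the other tables fixed, the table $T$ of $v$ is translated within each fiber of the linear map $T\mapsto\pi_u^\top T$.

Hence $\theta^G$ is uniform on a set with the same volume as $\Theta$, and the total variation distance is $\Pr(\theta^G\notin\Theta)$. On the event above, an entry of a table moves by at most $\rho\|G_{uv}\|/\zeta$. For a suitable $\rho=\Lambda^{-O(1)}$, all these moves are smaller than $\zeta$ with probability at least $1-\eta/20$. In that case $\theta^G\in\Theta$. Q.E.D.

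For the rest of this section, $\theta$ is fixed with marginals at least $\zeta$, and we study $\theta^G$. Expectations and tables refer to (4). The identities that we use are algebraic, so they also hold when (4) is signed.

**Lemma 2** *Let $\phi$ be a polynomial of degree at most $m$ in a standard Gaussian vector $g$ of dimension $V$, and let $x$ be any point. Suppose that $m,V,\|x\|_\infty\le\Lambda^{O(1)}$. With probability at least $1-\beta$,*
$$|\phi(g)|\ge\big(\beta\Lambda^{-O(1)}\big)^m|\phi(x)|.$$

**Proof:** Carbery and Wright (2001) show that $\Pr(|\phi(g)|\le t\|\phi\|_2)=O(mt^{1/m})$, where $\|\phi\|_2^2=E\,\phi(g)^2$. There are at most $(V+1)^m$ orthonormal Hermite polynomials of degree at most $m$. Each is at most $(\|x\|_\infty+m)^m$ in absolute value at $x$. Hence $|\phi(x)|\le\Lambda^{O(m)}\|\phi\|_2$. Q.E.D.

### 3.3 Small Windows Resolve Latent Variables

Let $v$ be a latent node and $I$ a nonempty set of its neighbors. Let $2\le d\le\min\{|v|,\prod_{c\in I}|c|\}$. We build a set $W(v,I,d)$ of manifest variables by passing *demands* outward from $v$.

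1. If $I$ has one member, it receives the demand $d$.
2. Otherwise, if $d=2$, the member of $I$ on a shortest path to a leaf receives the demand 2.
3. Otherwise, choose at least two members of $I$ and give them demands $2\le d_c\le|c|$. Do so in such a way that $\prod d_c$ is at least $d$ and is as small as possible.

A leaf that receives a demand is put into the set. A latent node $c$ that receives $d_c$ continues the construction with its other neighbors and the demand $d_c$. Property (R1) is exactly what makes this possible.

**Lemma 3** *The set $W(v,I,d)$ is a window. Together with $v$, it spans $O(\ell\log n)$ edges. At every step, the product of the demands issued is at most $2k$.*

**Proof:** Consider rule 3, with demands $d_1\ge\dots\ge d_p$. We claim that
$$\prod_j(d_j-\tfrac12)\le d-\tfrac12\qquad\text{and}\qquad\prod_jd_j\le2d.$$

Suppose first that all demands equal 2. For $p=2$ the claim follows from $d\ge3$. For $p\ge3$, minimality gives $2^{p-1}\le d-1$, and we have $(3/2)^p\le2^{p-1}$.

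Now suppose that $d_1\ge3$. Minimality gives $(d_1-1)d_2\cdots d_p\le d-1$, and the second inequality follows. For the first, start from
$$(d_1-\tfrac12)(d_2-\tfrac12)\le(d_1-1)d_2+\tfrac14.$$
Then use $(x+\frac14)(d_j-\frac12)\le xd_j$, valid for $x\ge d_j$, once for each further factor. This proves the claim.

By induction, $(3/2)^{|W|}\le d-\frac12$, so $|W|\le2\ell$. Rule 3 is therefore used fewer than $2\ell$ times. By (R2), only $O(\ell)$ nodes receive a demand above 2. A demand of 2 reaches a leaf in $O(\log n)$ steps. Q.E.D.

We say that a set $W$ *resolves $d$ at $v$ with cost* $\kappa\ge1$ if $H_v$ has a subspace of dimension $d-1$ with the following property. Every $h$ in the subspace equals $E[f(W)\mid v]$ for some $f$ with $\|f\|_\infty\le\kappa\|h\|$. A leaf resolves any $d$ up to its cardinality at itself, with cost $\zeta^{-1/2}$.

**Lemma 4** *Let $c_1,\dots,c_p$ be neighbors of $v$, and fix the noise in the subtrees beyond them. Suppose that $W_j$ lies in the branch through $c_j$ and resolves $d_j\ge2$ at $c_j$ with cost $\kappa_j$. Suppose that $\Delta=\prod_jd_j\le k^2$ and $d\le\min\{|v|,\Delta\}$. For any fixed constant $c$, with probability at least $1-\Lambda^{-c}$, the union of the $W_j$ resolves $d$ at $v$ with cost $\Lambda^{O(p)}\prod_j\kappa_j$.*

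**Proof:** Let $h_{j,1},\dots,h_{j,d_j-1}$ be an orthonormal basis of the subspace at $c_j$, and write $h_{j,i}=E[f_{j,i}\mid c_j]$. Take auxiliary independent standard Gaussians $z_{j,i}$, and put
$$y_{j,i}(s)=E[f_{j,i}+\rho z_{j,i}\mid v=s].$$
The vectors $G_{vc_j}h_{j,i}$ are independent standard Gaussians in $H_v$. Adding the constants $z_{j,i}$ turns them into standard Gaussians in $L^2(\pi_v)$. So the numbers $y_{j,i}(s)$ are independent Gaussians over all $j,i,s$. Their variances are $\rho^2/\pi_v(s)$, and their means are at most $\zeta^{-1/2}$ in absolute value.

Let $Y$ be the $|v|\times\Delta$ matrix with rows
$$Y_s=\bigotimes_j\big(1,y_{j,1}(s),\dots,y_{j,d_j-1}(s)\big).$$
Fix $s\le d$ and condition on the other rows. Since $\Delta\ge d$, some unit vector $\nu$ is orthogonal to the other rows among the first $d$. The polynomial $\langle\nu,Y_s\rangle$ has degree at most $p$, and one of its coefficients has absolute value at least $\Delta^{-1/2}$. That coefficient is a signed sum of at most $2^p$ values of the polynomial at 0–1 points.

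Lemma 2 now gives $|\langle\nu,Y_s\rangle|\ge\Lambda^{-O(p)}$ for all $s\le d$, with the required probability. Each of the first $d$ rows is then at distance at least $\Lambda^{-O(p)}$ from the span of the others. Hence the $d$-th singular value of $Y$ is at least $\Lambda^{-O(p)}$. We may also assume that all $|z_{j,i}|\le\Lambda^{O(1)}$.

The branches are conditionally independent given $v$. So each column of $Y$ is the conditional expectation of a function of $\bigcup_jW_j$ that is bounded by $\Lambda^{O(p)}\prod_j\kappa_j$. Every function in the top $d$-dimensional left singular space of $Y$ is therefore represented at the stated cost. This space meets $H_v$ in dimension at least $d-1$. Q.E.D.

**Proof of Theorem 1:** By Lemma 1, it suffices to show that $\theta^G$ satisfies (T1)–(T4) with probability at least $1-\eta/10$.

*(T1).* Let a standard split at $Z$ divide the neighbors into $I$ and $I'$. On one side, say $I'$, the product of the cardinalities is at least $|Z|$. If the split separates a single branch, this is (R1). At a hub, it holds because one side has at least $\ell$ neighbors.

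Put $r=\min\{|Z|,\prod_{c\in I}|c|\}$. The table of the split has rank at most $r$. Take $W=W(Z,I,r)$ and $W'=W(Z,I',|Z|)$, and apply Lemma 4 from the leaves inward. By Lemma 3, these windows resolve $r$ and $|Z|$ at $Z$ with cost $\Lambda^{O(\ell\log n)}$.

Both windows then represent the same $r$ orthonormal functions of $Z$, one of which is the constant 1. Let the representing functions be the columns of $F$ and $F'$. Conditional independence gives $F^\top P(W,W')F'=I_r$. The norms of $F$ and $F'$ are at most $\Lambda^{O(\ell\log n)}$. Hence the $r$-th singular value of $P(W,W')$ is at least $\gamma$, provided that $C$ is large.

*(T2).* Use Lemma 4 with $p=1$ to carry the demand $q$ along the path from each marker. Then use it at $Z$ with $p=t(Z)$, noting that $|Z|\le q^{t(Z)}\le k^2$. Each window resolves $|Z|$ at $Z$, and we conclude as before. There are at most $2^{4\ell}$ sets of markers at each node. So (T1) and (T2) together use Lemma 4 only $\Lambda^{O(1)}$ times.

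*(T3).* Let $D$ be a branch at $Z$, and let $e$ be the edge from $Z$ into it. Fix the noise on all edges except $e$ and the edges on the path from $a$ to $b$. This fixes $P(W,W')$. Let $\alpha$ and $\alpha'$ be the first basis functions of $H_a$ and $H_b$. Then $\alpha^\top R(a,b)\alpha'$ is a polynomial of degree $O(\log n)$ in the remaining noise.

Evaluate this polynomial at the following point. The matrix on $e$ is zero, and each matrix on the path has a 1 in position $(1,1)$ and zeros elsewhere. The first term of (3) contributes 1. The second contributes 0, because $a$ is now independent of $W'$ and $\alpha$ has mean zero.

There are $n^{O(\ell)}$ choices of $D,W,W',a,b$. Lemma 2 with $\beta=\Lambda^{-O(\ell)}$ bounds all these polynomials from below by $\Lambda^{-O(\ell\log n)}$ in absolute value. Since $|\alpha|,|\alpha'|\le\zeta^{-1/2}$, (T3) follows.

*(T4).* The probabilities in question are polynomials of degree $O(\log n)$ in the matrices on the path from $Z$ to $y$. Each equals $\pi_y(1)\ge\zeta$ when these matrices vanish. The centered indicator of $y=1$ has norm at least $\zeta$. Rank-one matrices of norm one can carry it to any direction in $H_Z$. They can thus make any given difference $P(y=1\mid s)-P(y=1\mid s')$ at least $\zeta$. Lemma 2 completes the proof. Q.E.D.

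## 4. Searching for Model Structures

From now on we may assume that the model is transparent. Removing an edge from a tree partitions its leaves into two sets, and we call this partition an *edge split*. Branches at a node are defined for any tree as in Section 2.

**Theorem 2** *Put $\varepsilon=1/2$ in $\Lambda$. There is an algorithm that uses $\Lambda^{O(\log k\log n)}$ records from a $\sigma$-perturbed regular HLC model and runs in time $\Lambda^{O(\log^3k\,\log n)}$. It returns an unrooted tree $\hat T$ on the manifest variables, with an integer label at each internal node. With probability at least $1-\eta$:*

1. *Every edge split of $\hat T$ is a split at some latent variable of the true model.*
2. *For every rich $Z$, the tree $\hat T$ has a node whose branches are exactly the branches at $Z$. The label of this node is $|Z|$.*

*In particular, if all latent variables are rich, then $\hat T$ is the true unrooted structure with the true cardinalities.*

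### 4.1 Residual Graphs

We estimate all tables on at most $4\ell+1$ variables. With $\gamma^{-O(1)}$ records and failure probability at most $\eta/10$, we obtain every $P(W,W')$ to within $\gamma/4$ in norm, and every entry of every residual to within $\gamma/4$. We assume this accuracy below.

The *residual graph* $\Gamma(W,W')$ has as its vertices the manifest variables outside $W\cup W'$. It has an arc $a\to b$ when some entry of the estimate of $R(a,b)$ exceeds $\gamma/2$ in absolute value.

**Lemma 5**

1. *If $(W,W')$ is a bridge for $(A,B)$, then $\Gamma(W,W')$ has no arc from $A$ to $B$.*
2. *Every branch disjoint from $W\cup W'$ induces a strongly connected subgraph of $\Gamma(W,W')$.*

**Proof:** In the first case, (2) shows that the entries of $R(a,b)$ are at most $\gamma^3$ in absolute value for $a\in A$ and $b\in B$. In the second case, (T3) gives arcs in both directions between the members of each close pair. Close pairs connect the branch. Q.E.D.

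### 4.2 A Short List of Splits

The following sets are called *basic*:

- the singletons;
- the strong components of residual graphs; and
- for each residual graph and each $j$, the union of those strong components whose least element is at most $j$.

There are $n^{O(\ell)}$ basic sets. Let $\mathcal L$ be the list of sets given by formulas in unions and complements with at most $C\ell^2\log n$ occurrences of basic sets. It can be enumerated in time $n^{O(\ell^3\log n)}$.

**Lemma 6** *Both sides of every standard split belong to $\mathcal L$.*

**Proof:** First let $D$ be a branch at a hub $Z$. Choose $W,W'$ as in (T2) from branches other than $D$. By Lemma 5, $D$ is strongly connected in $\Gamma(W,W')$. For any other branch $D'$, some split at $Z$ separates $W$ from $W'$ and also separates $D$ from $D'$. The pair is a bridge for this split, so no strong component meets both $D$ and $D'$. Hence $D$ is a strong component.

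Next let $D_1,D_2,\dots$ be the branches at the hub, and choose the windows from the first $2\ell$ of them. Every later branch is a strong component, and the other components lie in $D_1\cup\dots\cup D_{2\ell}$. Therefore $D_1\cup\dots\cup D_i$ is a union of at most $2\ell+1$ basic sets.

Finally let $A$ be a branch at an arbitrary latent node. Let $(W,W')$ be the bridge given by (T1), and let $S$ be the subtree that it spans. Every member of $A\setminus W$ lies in a *pendant* branch, that is, a branch at a node of $S$ that leaves through an edge outside $S$. This pendant branch is contained in $A$.

Consider a latent node $x$ of $S$ on the side of $A$. If $x$ is not a hub, it has at most $2\ell$ pendant branches. By Lemma 5, each of them lies in a strong component that is contained in $A$. If $x$ is a hub, the union of its pendant branches is the complement of the union of its other branches. Those branches are basic, and there is one for each edge of $S$ at $x$.

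Taking the union over all $x$ and adding $W$, we express $A$ with $O(\ell|S|)=O(\ell^2\log n)$ basic sets. Q.E.D.

### 4.3 From the List to a Tree

Call a set $A$ *cohesive* if it induces a strongly connected subgraph of $\Gamma(W,W')$ for every window pair disjoint from $A$. A *survivor* is a partition of the manifest variables into two nonempty cohesive members of $\mathcal L$.

Every true edge split is a survivor. Indeed, branches are cohesive by Lemma 5, and the complement of a singleton is disjoint from no window pair.

**Lemma 7** *If $Z$ is rich, then every survivor has a side that is contained in one branch at $Z$.*

**Proof:** Suppose that both sides $A$ and $B$ meet at least two branches. Among the markers of the first $4t(Z)-1$ branches, at least $2t(Z)$ lie on one side, say $B$. Let $D\ne D'$ be branches that meet $A$.

Choose a split $(A',B')$ at $Z$ with $D\subseteq A'$ and $D'\subseteq B'$, and with $t(Z)$ of these $2t(Z)$ markers on each side. By (T2), the markers form a bridge for $(A',B')$. This bridge is disjoint from $A$. Its residual graph has no arc from $A\cap A'$ to $A\cap B'$, and both of these sets are nonempty. So $A$ is not cohesive, a contradiction. Q.E.D.

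**Proof of Theorem 2:** Two partitions into two sets *cross* if all four intersections of their sides are nonempty. The algorithm keeps the survivors that cross no survivor. These include all partitions with a singleton side, and no two of them cross. They are therefore the edge splits of a unique tree $\hat T$ without nodes of degree two (Buneman, 1971).

Let $(A,B)$ be a kept partition. It crosses no true edge split. If it is itself a true edge split, the first assertion holds. Otherwise, every true edge has exactly one side that is contained in $A$ or in $B$. Direct the edge away from that side. The directed tree has a sink, which cannot be a leaf. Each branch at the sink is contained in $A$ or in $B$, so $(A,B)$ is a split at the sink.

Now let $Z$ be rich. By Lemma 7, no survivor crosses the split that separates a branch at $Z$ from the rest. All these splits therefore belong to $\hat T$. If their edges did not meet in one node, an edge between them would have at least two of the branches on each side. Lemma 7 excludes this.

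To label a node of $\hat T$, consider the window pairs such that no branch at the node meets both windows. The label is the largest number of singular values of size at least $\gamma/2$ in the estimated table of such a pair. At the node of $Z$, the true tables have rank at most $|Z|$, so the label is at most $|Z|$. By (T2) it equals $|Z|$.

The running time is polynomial in $|\mathcal L|$ and $1/\gamma$. Q.E.D.

## 5. Estimating the Distribution and the Clusters

### 5.1 The Distribution

The tree $\hat T$ may leave parts of the structure unresolved. For this reason we estimate $P$ directly from the list $\mathcal L$.

**Theorem 3** *There is an algorithm that, given records from any $\sigma$-perturbed regular HLC model, runs in time $\Lambda^{O(\log^4k\,\log^2n)}$ and has the following property with probability at least $1-\eta$. It returns a distribution $Q$ with $\|P-Q\|_1\le\varepsilon$. Within the same time bound, one can evaluate $Q$ up to a factor $1\pm\varepsilon$. One can also sample from $Q$ in that expected time.*

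**Proof:** Put $L=\lceil4\ell\ln n\rceil$ and $\delta=\varepsilon(\gamma/C)^{L+1}$. We describe a recursive procedure Fit$(E)$ that estimates the marginal distribution $P_E$ of any set $E$ of manifest variables. It returns a distribution, a sampler for it, and a routine that evaluates it up to a constant factor in $[e^{-\delta},e^\delta]$.

If $|E|\le8\ell^2$, the procedure returns an empirical table with $\ell_1$ error at most $\delta$. Otherwise it forms candidates and selects one of them.

*Candidates.* Enumerate the partitions $(A,B)$ with $A\in\mathcal L$, and the window pairs with $W\subseteq A$ and $W'\subseteq B$. Put
$$E_1=(E\cap A)\cup W',\qquad E_2=W\cup(E\cap B).$$
Compute an estimate $\hat J$ of $J_{\delta\gamma^3/2}(P(W,W'))$ with error at most $\delta/2$. Discard the choice if some $|E_i|$ exceeds $(1-\frac1{4\ell})|E|$, or if some entry of $\hat J$ exceeds $2/\gamma$ in absolute value.

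Otherwise let $Q_i=\mathrm{Fit}(E_i)$. For states $x$ of $E\cap A$ and $y$ of $E\cap B$, put
$$F(x,y)=\sum_{w',w}Q_1(x,w')\,\hat J(w',w)\,Q_2(w,y).$$
The candidate is the positive part $F_+$, normalized.

We have $F_+(x,y)\le(2/\gamma)Q_1(x)Q_2(y)$. So the candidate can be sampled by rejection from the product of these two marginals, with acceptance rate $\gamma\|F_+\|_1/2$. The constant factors in the evaluation routines cancel in the acceptance test.

Estimate the acceptance rate to additive error $\gamma\delta2^{-L-5}$, and discard the candidate if the estimate is below $\gamma/4$. Otherwise use the estimate to normalize the evaluation routine. A routine depends on at most $2^L$ such estimates, so its constant factor stays in the required range.

*Selection.* For each ordered pair of candidates, consider the set on which the routine of the first returns the larger value. Estimate the probability of each such set to within $\delta$, both under $P$ and under each candidate. Return the candidate whose largest discrepancy from $P$ is smallest.

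Let $Q$ be the returned candidate, $Q^*$ any other candidate, and $S$ the set for this pair. Then $\|Q-Q^*\|_1\le2|Q(S)-Q^*(S)|+O(\delta)$. Both $Q(S)$ and $Q^*(S)$ are within $\frac12\|Q^*-P_E\|_1+O(\delta)$ of $P_E(S)$. Hence
$$\|Q-P_E\|_1\le3\|Q^*-P_E\|_1+O(\delta).\tag{5}$$

*A good candidate exists.* The true tree has a latent node $Z$ at which no branch contains more than half of $E$. If $Z$ is not a hub, some branch contains at least $|E|/(2\ell)$ members of $E$. If $Z$ is a hub, some initial sequence of branches contains between one quarter and three quarters of $E$.

In both cases there is a standard split with at most $(1-\frac1{2\ell})|E|$ members of $E$ on each side. By Lemma 6, it is enumerated together with a bridge. This choice passes the size test because $2\ell\le|E|/(4\ell)$. It passes the test on $\hat J$ because $\hat J$ is within $\delta$ of $P(W,W')^+$.

Suppose that the two recursive calls have $\ell_1$ error at most $\epsilon'$. Marginalize (2) onto $E$ and replace its three factors one at a time. This gives
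$$\|F-P_E\|_1\le4\epsilon'/\gamma+\delta.$$
Taking the positive part does not increase the error, and normalizing at most doubles it. As long as the displayed bound is below $1/4$, the candidate passes the test on the acceptance rate. By (5), Fit$(E)$ then has error at most $24\epsilon'/\gamma+O(\delta)$.

The recursion has depth at most $L$. By induction and the choice of $\delta$, the displayed bound is always below $1/4$, and the final error is at most $\varepsilon$.

*Complexity.* There are $(|\mathcal L|\,n^{O(\ell)})^L=n^{O(\ell^4\log^2n)}$ calls. Each level multiplies the cost of evaluation, and the expected cost of sampling, by $\gamma^{-O(1)}$. These costs and $1/\delta$ are thus $\Lambda^{O(\ell^2\log^2n)}$.

By Hoeffding's inequality, all estimates can be made accurate simultaneously within the stated time, with failure probability at most $\eta/10$. Stopping the algorithm at $10/\eta$ times the bound on its expected running time adds at most $\eta/10$. Theorem 1 and Section 4.1 account for the remaining failure probability. Q.E.D.

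### 5.2 Class Memberships

Let $X$ denote a complete record.

**Theorem 4** *Under the assumptions and within the time bound of Theorem 3, one can compute $\hat T$ and attach to its internal nodes routines $\hat p(\cdot\mid x)$ with the following property. With probability at least $1-\eta$, for every rich $Z$, the routine at the node of $Z$ satisfies*
$$E\sum_s\big|\hat p(s\mid X)-P(Z=s\mid X)\big|\le\varepsilon$$
*after a relabeling of the states.*

**Proof:** We describe the computation at the node of a rich $Z$, whose label is $r=|Z|$. The same computation is attempted at the other nodes, with no guarantee.

Consider a window pair $(W,W')$ and a manifest variable $y$, such that no branch meets two of $W$, $W'$ and $\{y\}$. Require that the estimate of $P(W,W')$ have $r$ singular values of size at least $\gamma/2$. Let $O$ and $O'$ be the tables of $W$ and $W'$ given $Z$, with one column for each state. Then
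$$P(W,W')=O\,\mathrm{diag}(\pi_Z)\,O'^\top.$$
So $O$ and $O'$ have full column rank, and their pseudoinverses have norm $\gamma^{-O(1)}$.

Let $g_s=P(y=1\mid Z=s)$, and let $\Pi_s$ be column $s$ of $O$ times row $s$ of $O^+$. Then
$$M:=P(W,y=1,W')\,P(W,W')^+=\sum_sg_s\Pi_s.$$
The $\Pi_s$ are mutually annihilating projections of norm $\gamma^{-O(1)}$. Hence the resolvent of $M$ at a point $z$ has norm at most $\gamma^{-O(1)}$ divided by the distance from $z$ to $\{0,g_1,\dots,g_r\}$.

Estimate $M$ to accuracy $\delta'=\varepsilon\gamma^{c}$, for a large constant $c$. By the resolvent bound, its eigenvalues move by at most $\delta'\gamma^{-O(1)}$. Select a triple $(W,W',y)$ for which $r$ estimated eigenvalues are at distance at least $\gamma/2$ from each other and from zero. Such a triple exists by (T2) and (T4), since $4t(Z)-1\ge2t(Z)+1$.

For the selected triple, the true values $g_s$ are at distance at least $\gamma/4$ from each other and from zero. Integrate the resolvents around circles of radius $\gamma/8$ centered at the $g_s$. This shows that the estimated spectral projections are within $\delta'\gamma^{-O(1)}$ of the $\Pi_s$.

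Take a split $(A,B)$ at the node with $W\subseteq A$ and $W'\subseteq B$. The factorization through $Z$ gives
$$P(A,B,Z=s)=P(A,W')\,P(W,W')^+\,\Pi_s\,P(W,B).$$
Estimate the two outer factors to accuracy $\delta'$ by Fit, and substitute all the estimates. The resulting table has $\ell_1$ error $\delta'\gamma^{-O(1)}\le\varepsilon/2$.

For each $x$, take positive parts and normalize over $s$, using the uniform distribution if all entries vanish. This at most doubles the error, and it gives the stated bound. Q.E.D.

## 6. A Lower Bound

We now show that the number of records in Theorem 2 has the right exponent. The difficulty already arises in finding the number of classes of a single variable.

**Theorem 5** *Let $k=2^\ell\ge4$, $m=4\ell$ and $n=m2^b$, where $2^b\ge m$. Put $\sigma=(nk)^{-3}$ and $\eta=k^{-4}/1000$. There are two regular HLC models on the same tree with $n$ manifest variables, such that all latent variables are rich, the roots have $k-1$ and $k$ states, and all other variables are binary. Suppose that an algorithm finds the cardinality of the root with probability at least $1-\eta$ on the $\sigma$-perturbation of each model. Then it uses $(nk)^{\Omega(\log k\log n)}$ records.*

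**Proof:** The root $Z$ has children $Y_1,\dots,Y_m$, and each child heads a complete binary tree of depth $b$. Both models are regular, and all their latent variables are rich. Before perturbation, all rows below the $Y_j$ are uniform.

Let $d$ be the largest integer such that $\{1,\dots,m\}$ has at most $k-1$ subsets of size at most $d$. Call these subsets *small*. The entropy bound for binomial sums gives $d+1=\Omega(\ell)$.

In the first model, the root is uniform on $k-1$ states. For each small set $S$, one of the states makes $(Y_1,\dots,Y_m)$ the indicator vector of $S$. The remaining rows are arbitrary. The second model has one more state, of probability zero. We give the rows that are common to the two models the same perturbation.

*Matching the moments.* For a state $s$ of the root, let $a_s$ be the vector with entries $\prod_{j\in I}P(Y_j=1\mid s)$, indexed by the small sets $I$. Let $a$ be this vector for the additional state.

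The vectors of the states assigned to small sets form a square matrix. It is within $m\sigma$, entry by entry, of the inclusion matrix of the small sets. By Möbius inversion, the inverse of the inclusion matrix has entries in $\{0,\pm1\}$. Since $k^2m\sigma\le1/2$, the perturbed matrix has an inverse with $\ell_1$ operator norm at most $2k$. Therefore $a=\sum_sc_sa_s$ with $\|c\|_1\le2k^2$. The entry for $I=\emptyset$ gives $\sum_sc_s=1$.

Write the uniform vector that perturbs the second root distribution as $((1-u)U,u)$. Here $U$ is uniform on the smaller simplex and independent of $u$. The event $u\le k^{-4}/100$ has probability at least $k^{-4}/100$. We condition on it. The algorithm still answers $k$ on the second model with probability at least $0.9$.

Perturb the first root distribution by $V=(1-u)U+uc$. Given $u$ and $c$, the vector $V$ leaves the simplex with probability at most $4k^4u$. Its law is within $5k^4u\le0.05$ of the uniform law in total variation. So, with probability at least $0.94$, the vector $V$ is valid and the algorithm answers $k-1$ on the first model. Whenever $V$ is valid, the two models agree on $E\prod_{j\in I}Y_j$ for every small $I$.

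*Comparing the distributions.* Let $p_j^0$ and $p_j^1$ be the distributions of the leaves below $Y_j$, given $Y_j=0$ and $Y_j=1$. They can be coupled so that a disagreement passes each edge with probability at most $\sigma$. Hence
$$\|p_j^1-p_j^0\|_1\le2(2\sigma)^b\le(nk)^{-2b}.$$
In either model, the manifest distribution is
$$\sum_{I\subseteq\{1,\dots,m\}}E\Big[\prod_{j\in I}Y_j\Big]\;\bigotimes_{j\in I}(p_j^1-p_j^0)\otimes\bigotimes_{j\notin I}p_j^0.$$
The terms with small $I$ agree. So the two distributions are within $2^m(nk)^{-2b(d+1)}$ in $\ell_1$.

If the algorithm uses $N$ records, its two success probabilities force
$$N\,k^4\,(nk)^{-2b(d+1)}\ge0.84.$$
Since $b\ge3$, $b\ge\frac12\log n$ and $d+1=\Omega(\log k)$, the theorem follows. Q.E.D.

For these values of $\sigma$ and $\eta$, Theorem 2 uses $(nk)^{O(\log k\log n)}$ records. The two exponents agree up to a constant factor.

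## 7. Conclusions and Future Directions

Regularity was introduced to make the search space of HLC models finite. We have shown that, after a small random perturbation, it also makes them learnable in quasi-polynomial time, whatever their degrees and cardinalities. Rich latent variables can be recovered individually, together with their clusterings. The exponent in the number of records needed to locate them and count their classes is $\Theta(\log k\log n)$.

Three issues remain. The first is running time. Our algorithms are not practical, and we have not tried to optimize the exponents in their time bounds. Theorem 5 concerns reconstruction. It does not rule out estimating the distribution in time polynomial in both $n$ and $k$.

The second concerns latent variables that are not rich. Some restriction is unavoidable. For example, on four binary attributes, a tree with two latent variables of four states each can represent every distribution, however the attributes are paired. Our tree is never wrong about such regions, but it may leave identifiable edges unresolved.

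The third is the form of the estimate. Theorem 3 returns a sampler and an evaluation routine. It would be valuable to know when an HLC model with the original cardinalities can be found in comparable time.
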